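\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\bb}{\bar\beta}

\title{Which Matches Can a Weaker Player Win?\\
Adaptive Play under Symmetric Monotone Formats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players meet in $N$ games, each ending in a win, a draw or a loss. Before each game, Player~1 selects an offensive or a defensive style, neither of which wins more often than it loses. Her opponent does not adapt. Anselmi and Gaujal studied this model when the match goes to the player with more wins. We let the rule vary over all \emph{formats}: deterministic maps from the sequence of results to a match result that treat the players alike and never penalize a better result.

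Let $\alpha$ be her probability of winning a game in offense and $\beta$ her probability of losing one in defense. If $\alpha\le\beta$, no format gives her a positive expected gain. If $\alpha>\beta$, a format that does not depend on the parameters lets her win with probability tending to one. For $0<\beta<\alpha$, her best gain over all $N$-game formats is $1-\Theta(N^{-3/2}\rho^N)$, where $\rho=\min_{0\le t\le1}\{\alpha^t\beta^{1-t}+(1-\alpha)^t(1-\beta)^{1-t}\}$. An explicit format tuned to $(\alpha,\beta)$ attains this order. Finally, sudden death on a fixed set of games is the only format under which no such player has a positive gain.
\end{abstract}

\section{Introduction}

\subsection{A rematch, with a trophy}
\label{sec:rematch}

Consider the two chess players of Anselmi and Gaujal~\cite{AG}. When Player~1 attacks, she wins with probability $0.45$ and loses otherwise. When she defends, she wins with probability $0.10$, loses with probability $0.15$, and draws otherwise. By adapting to the score she is the favorite in a two-game match. In a long match, however, her chances tend to zero~\cite[Theorem~3]{AG}.

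Suppose that she now proposes one hundred games, played for a trophy.
\begin{itemize}
\item Nobody holds the trophy at the start. The winner of a game takes it or keeps it, and after a draw it stays where it is.
\item After every game the holder scores a point. The player with more points wins the match.
\end{itemize}
These rules are the same for both players, and neither player can ever profit from throwing a game.
\begin{center}
\emph{Should Player~2 accept?}
\end{center}

He should not. If she defends while she holds the trophy and attacks otherwise, she holds it for a long-run fraction $0.45/(0.45+0.15)=3/4$ of the time. She loses more games than she wins on average, yet she wins the match with probability above $0.99$ (Theorem~\ref{th:reign}). We determine which players and which rules allow a weaker player to be the favorite, and how large her advantage can be.

\subsection{Model and addressed problem}

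The players are those of~\cite{AG}. Let $\Omega=\{-1,0,1\}$, and let $\xi_n\in\Omega$ be the result of game $n$ for Player~1. Given the past, the probabilities of a win, a draw and a loss are $\mathbf p=(p_w,p_d,p_\ell)$ if she selects the offense (O), and $\mathbf q=(q_w,q_d,q_\ell)$ if she selects the defense (D). The styles are labeled so that $q_d\ge p_d$. She is \emph{weak} if $p_w\le p_\ell$ and $q_w\le q_\ell$, and \emph{strictly weak} if $p_w<p_\ell$ and $q_w<q_\ell$. A policy $\pi$ selects each style as a function of the previous results.

\begin{definition}
An $N$-game \emph{format} is a map $f:\Omega^N\to\Omega$ that is symmetric, meaning $f(-x)=-f(x)$, and nondecreasing in each coordinate.
\end{definition}

The value of $f$ is the result of the match for Player~1. We define her gain under $f$, and her best gain over all $N$-game formats, by
\[
g(f):=\max_\pi\E_\pi[f(\xi_1,\dots,\xi_N)],\qquad G_N:=\max_f g(f).
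\]
The format of~\cite{AG} is the majority rule $\sign(x_1+\dots+x_N)$. Matches divided into sets and matches that require a winning margin are formats too.

Throughout, we write
\[
\alpha:=p_w,\qquad \beta:=q_\ell,\qquad \ba:=1-\alpha,\qquad \bb:=1-\beta .
\]
A weak player has $\alpha\le1/2$. For $s\in[0,1/2]$, we denote by $\nu_s$ the fair style $(s,1-2s,s)$.

\subsection{Contribution}

\begin{itemize}
\item First, we classify the weak players. If $\alpha\le\beta$, no format gives a positive gain. If $\alpha>\beta$, Player~1 wins the trophy match with probability tending to one (Theorem~\ref{th:reign}). The condition $\alpha>\beta$ was shown in~\cite[Proposition~2]{AG} to be necessary under the majority rule, where it is not sufficient. It is the exact threshold once the format may vary.

\item Next, we classify the formats. Apart from sudden death on a fixed set of games, every format gives a positive gain to some strictly weak player. Her two styles can be taken arbitrarily close to each other (Theorem~\ref{th:sd}).

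\item Finally, we determine $1-G_N$ up to constant factors for every weak player (Theorem~\ref{th:main}). For $0<\beta<\alpha$ its order is $N^{-3/2}\rho^N$, where $-\log\rho$ is the Chernoff information between the Bernoulli laws with means $\alpha$ and $\beta$. The main step is to construct a format that is as accurate, up to a constant, as the best adaptive test in an associated testing problem.
\end{itemize}

The proofs rely on couplings, a duality for monotone Markov chains, and a subsolution of a Bellman recursion.

\section{Related Work}

The closest work is~\cite{AG}, which treats the majority rule and suggests studying richer match structures. The two-game version with bold and timid play is a textbook example in dynamic programming~\cite[Chapter~1]{Bertsekas}. As noted in~\cite{AG}, the effect is akin to Parrondo's paradox~\cite{HA}. Our trophy changes hands in the same way as a lineal title in boxing.

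Our two axioms are May's neutrality and a weak form of his responsiveness~\cite{May}. Hegarty, Martinsson and Wedin~\cite{HMW} ask whether a tournament that is symmetric, and in which nobody gains by losing, can favor a weaker player. Their players have one style each and cannot draw. They show that the answer is yes for three or more players and no for two~\cite[Proposition~3.4]{HMW}. Theorem~\ref{th:reign}(i) uses their comparison with an evenly matched player, together with the domination argument of~\cite{AG}. Theorem~\ref{th:reign}(ii) shows that the two-player conclusion fails once draws and a second style are allowed.

Results produced by adaptively chosen styles form a generalized Santha--Vazirani source. Beigi, Etesami and Gohari~\cite{BEG} study when some function of such a source is nearly unbiased. We ask how large the bias of a symmetric monotone function can be, against the drift. Lemma~\ref{lem:test} borrows their device of following two extremal probabilities along the tree of histories.

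That lemma leads to a testing problem with a choice between two experiments. For one fixed experiment the error has order $N^{-1/2}\rho^N$~\cite{Chernoff,BR}. Hayashi~\cite[Corollary~2]{Hayashi} proved that adaptive choices do not improve the exponent. Given Lemma~\ref{lem:test}, the exponential part of our lower bound therefore follows from his result. These works do not provide a format, since their tests need not be symmetric or monotone in the game results.

\section{Trophies, draws, and sudden death}

\subsection{The longest reign: all or nothing}

For $x\in\Omega^N$, let $H_0=0$, and let $H_n=x_n$ if $x_n\ne0$ and $H_n=H_{n-1}$ otherwise. This update is odd and nondecreasing in $(H_{n-1},x_n)$. Hence $H_N$ and $\sign(H_1+\dots+H_N)$ are both formats. The second one is the match of Section~\ref{sec:rematch}, which we call the \emph{longest reign}.

\begin{theorem}
\label{th:reign}
Let Player~1 be weak.
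\begin{itemize}
\item[(i)] If $\alpha\le\beta$, then $g(f)\le0$ for every format $f$.
\item[(ii)] If $\alpha>\beta$, she can win the longest reign with probability at least $1-C_0\rho_0^N$, where
\[
\rho_0:=\sqrt{\alpha\beta}+\sqrt{\ba\bb}<1 .
\]
Here $C_0=\sqrt{\alpha/\beta}$ if $\beta>0$, and $C_0=1$ if $\beta=0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(i).} Weakness gives $q_w\le(1-q_d)/2\le(1-p_d)/2\le p_\ell$. Since also $p_w\le q_\ell$, we have
\[
s:=\max(p_w,q_w)\le\min(p_\ell,q_\ell),\qquad s\le 1/2 .
\]
Thus $\nu_s$ stochastically dominates both styles. Generate each result from an independent uniform variable by inverting its conditional distribution function. Under any policy, this yields $\xi_n\le\xi_n'$ for all $n$, where the $\xi'_n$ are i.i.d.\ with law $\nu_s$. Monotonicity and symmetry give $\E f(\xi)\le\E f(\xi')=0$.

\emph{(ii).} Let her play (D) when she holds the trophy and (O) otherwise. If $\beta=0$, one win in the first $\lceil N/2\rceil$ games secures the match. She therefore fails with probability at most $\ba^{N/2}=\rho_0^N$.

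Let $\beta>0$. Put $H_n'=1$ if $H_n=1$ and $H_n'=-1$ otherwise, so that $H'_n\le H_n$. Then $H'$ is a Markov chain started at $-1$. It leaves $-1$ with probability $\alpha$ and leaves $1$ with probability $\beta$. Set $z=\sqrt{\ba/\bb}<1$, $h(-1)=1$ and $h(1)=z^{-1}\sqrt{\beta/\alpha}$. In both states,
\[
\E\bigl[z^{H'_{n+1}}h(H'_{n+1})\mid H'_n\bigr]=\rho_0\,h(H'_n).
\]
Since $h\ge\sqrt{\beta/\alpha}$, we obtain
\[
\pp(H_1+\dots+H_N\le0)\le\E\, z^{H'_1+\dots+H'_N}\le\sqrt{\alpha/\beta}\,\rho_0^N .\qedhere
\]
\end{proof}

In Section~\ref{sec:rematch}, $\rho_0\approx0.9435$ and $C_0\rho_0^{100}<0.006$.

\subsection{Sudden death: the only immune format}

Fix a set $I\subseteq\{1,\dots,N\}$, possibly empty. \emph{Sudden death on $I$} returns the first nonzero $x_n$ with $n\in I$, and returns $0$ if there is none.

\begin{theorem}
\label{th:sd}
For a format $f$, the following are equivalent.
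\begin{itemize}
\item[(i)] $g(f)\le0$ for every weak player.
\item[(ii)] There is a nonempty open interval $J\subset(0,1/2)$ such that $g(f)\le0$ for every strictly weak player with $p_w,p_\ell,q_w,q_\ell\in J$.
\item[(iii)] $f$ is sudden death on some set $I$.
\end{itemize}
\end{theorem}

\begin{proof}
Under (iii), $f(\xi)=\sum_{n\in I}\xi_n\mathbf 1\{\xi_i=0\text{ for all }i\in I,\ i<n\}$. For a weak player each term has nonpositive mean, which gives (i). Clearly (i) implies (ii).

Assume (ii). The gain is a maximum of finitely many polynomials in $(\mathbf p,\mathbf q)$, so it is continuous. Hence $g(f)\le0$ also when the two styles are $\nu_s$ and $\nu_{s'}$ with $s,s'\in J$.

For a history $h$, let $v_s(h)$ be the mean of $f$ when $h$ is completed by independent results with law $\nu_s$. This is a polynomial in $s$, and $v_s(\emptyset)=0$. Fix $h$ of length less than $N$. Consider the policy that uses $\nu_{s'}$ in the game following $h$, and $\nu_s$ in all other situations. Its gain is
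\[
\pp_s(h)\,(s'-s)\,\bigl[v_s(h,1)+v_s(h,-1)-2v_s(h,0)\bigr],
\]
where $\pp_s(h)>0$ is the probability of $h$ under $\nu_s$. Since $s'-s$ can have either sign, the bracket vanishes for all $s\in J$, and hence identically. Evaluate it at $s=0$. With $v(h):=f(h,0,\dots,0)$, we get
\begin{equation}
\label{eq:harm}
v(h,1)+v(h,-1)=2v(h,0)=2v(h).
\end{equation}

We show by induction on $N$ that a format satisfying \eqref{eq:harm} is sudden death. For $N=0$, symmetry gives $f=0$. For $N\ge1$, the format $f(0,\cdot)$ satisfies \eqref{eq:harm}, so it is sudden death on some $I\subseteq\{2,\dots,N\}$. By monotonicity, $v(1)\in\{0,1\}$.
\begin{itemize}
\item Suppose $v(1)=1$. By \eqref{eq:harm}, every extension of a history of value $1$ has value $1$. Thus $f(1,\cdot)\equiv1$ and $f(-1,\cdot)\equiv-1$, so $f$ is sudden death on $\{1\}\cup I$.
\item Suppose $v(1)=0$. By \eqref{eq:harm}, $v$ is a martingale under the uniform law on $\Omega^N$. The three functions $f(1,\cdot)\ge f(0,\cdot)\ge f(-1,\cdot)$ therefore all have uniform mean $0$. They must coincide, so $f$ is sudden death on $I$.\qedhere
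\end{itemize}
\end{proof}

\section{Beyond the longest reign: optimal formats}

We now ask how fast $G_N$ can approach $1$. In Sections~\ref{sec:credit}--\ref{sec:lower}, Player~1 is weak and $0<\beta<\alpha$. The letters $c$ and $C$ denote positive constants that depend only on $(\alpha,\beta)$ and may change from line to line.

\subsection{The credit format}
\label{sec:credit}

Set
\[
a:=\log(\bb/\ba),\quad b:=\log(\alpha/\beta),\quad K:=a+b,\quad \gamma:=a/K,\quad \kappa:=1-\alpha-\beta>0 .
\]
Since $\alpha\ba>\beta\bb$, we have $0<a<b$. The function
\[
\phi(t):=\alpha^t\beta^{1-t}+\ba^t\bb^{1-t}=\beta e^{bt}+\bb e^{-at}
\]
is strictly convex, with $\phi(0)=\phi(1)=1$. Let $\lambda\in(0,1)$ be its minimizer, and put $\mu:=1-\lambda$ and $\rho:=\phi(\lambda)$. The equation $\phi'(\lambda)=0$ gives
\begin{equation}
\label{eq:tilt}
\beta e^{\lambda b}=\alpha e^{-\mu b}=\rho\gamma,\qquad
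\bb e^{-\lambda a}=\ba e^{\mu a}=\rho(1-\gamma).
\end{equation}

In the longest reign, a single defeat always costs the trophy. We now let the holder build up credit against future defeats. Define
\[
T_1(s):=\begin{cases}
s+b,& s\le-b,\\
a(1+s/b),& -b\le s\le0,\\
s+a,& s\ge0,
\end{cases}
\qquad
\begin{aligned}
T_0(s)&:=s+a\sign(s),\\
T_{-1}(s)&:=-T_1(-s).
\end{aligned}
\]
The \emph{credit format} is $f^{\rm cr}_N(x):=\sign(S_N)$, where $S_0=0$ and $S_n=T_{x_n}(S_{n-1})$.

The sign of $S_n$ names the holder, and $|S_n|$ is the holder's credit. A win or a draw earns the holder $a$, and a defeat costs $b$. If the credit does not cover this cost, the trophy changes hands, and the new holder starts with $a/b$ times the deficit. Without the factor $a/b$, the map $T_1$ would jump downward at $0$. With it, all three maps are nondecreasing, $T_{-1}\le T_0\le T_1$, and $T_{-x}(-s)=-T_x(s)$. Hence $f_N^{\rm cr}$ is a format.

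The second inequality in the next lemma will control the changes of holder.

\begin{lemma}
\label{lem:key}
We have $\lambda>1/2$ and $\kappa+2\rho\gamma<\rho$.
\end{lemma}

\begin{proof}
Since $\kappa=\bb-\alpha=\ba-\beta$, \eqref{eq:tilt} gives
\[
\kappa/\rho=(1-\gamma)e^{\lambda a}-\gamma e^{\mu b}=(1-\gamma)e^{-\mu a}-\gamma e^{-\lambda b}.
\]
Subtract $1-2\gamma$ and divide by $(1-\gamma)a=\gamma b$:
\begin{equation}
\label{eq:two}
\frac{\kappa/\rho-(1-2\gamma)}{\gamma b}
=\int_0^\lambda e^{at}dt-\int_0^\mu e^{bt}dt
=\int_0^\lambda e^{-bt}dt-\int_0^\mu e^{-at}dt .
\end{equation}
For $k\in\{a,b\}$, let $m_k(t):=\int_0^te^{ky}(1-e^{-Ky})\,dy$. The last equality in \eqref{eq:two} says that $m_a(\lambda)=m_b(\mu)=:m$. Both functions are increasing, and $m_a<m_b$ on $(0,\infty)$. Hence $\lambda>\mu$ and $m_a^{-1}>m_b^{-1}$ on $(0,\infty)$. Changing variables,
\[
\int_0^\lambda e^{at}dt=\int_0^m\frac{dy}{1-e^{-Km_a^{-1}(y)}}
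<\int_0^m\frac{dy}{1-e^{-Km_b^{-1}(y)}}=\int_0^\mu e^{bt}dt .
\]
Thus the quantity in \eqref{eq:two} is negative.
\end{proof}

\subsection{The gain under the credit format}

We use one estimate from fluctuation theory, a special case of~\cite[Lemma~2.2]{AS}. Let $R$ be the centered random walk started at $0$, with steps $b$ and $-a$ taken with probabilities $\gamma$ and $1-\gamma$. Then, for all $n\ge0$ and $y\ge0$,
\begin{equation}
\label{eq:ballot}
\pp\Bigl(\min_{k\le n}R_k\ge-b,\ R_n\le y\Bigr)\le C(1+y)^2(n+1)^{-3/2}.
\end{equation}

\begin{proposition}
\label{prop:upper}
For all $N\ge1$, $\ 1-g(f_N^{\rm cr})\le CN^{-3/2}\rho^N$.
\end{proposition}

\begin{proof}
\emph{Step 1: the policy.} Let $\tilde T_0$ agree with $T_0$, except that $\tilde T_0(0)=-a$. Define $\tilde S_n$ from the same results as $S_n$, using $\tilde T_0$ in place of $T_0$. Then $\tilde S_n\le S_n$. Player~1 plays (D) when $\tilde S_n>0$ and (O) otherwise. We have
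\[
1-g(f_N^{\rm cr})\le2\,\pp(\tilde S_N\le0).
\]
Now $\tilde T_0=T_1$ on $(0,\infty)$ and $\tilde T_0=T_{-1}$ on $(-\infty,0]$. Under this policy, $\tilde S$ therefore has the same law as if the results were i.i.d.\ with win, draw and loss probabilities $(\alpha,\kappa,\beta)$.

\emph{Step 2: the dual chain.} The maps $T_{\pm1}$ are increasing bijections of $\R$. Also, $\tilde T_0(s)\le z$ if and only if $s\le U(z):=\sign(z)(|z|-a)^+$. Conditioning on the last result gives
\[
\pp(\tilde S_n\le z)=P^n\mathbf 1_{[0,\infty)}(z),\qquad
PF(z):=\alpha F(T_1^{-1}z)+\kappa F(U(z))+\beta F(T_{-1}^{-1}z).
\]
The Markov operator $P$ is the Siegmund dual~\cite{Siegmund} of $\tilde S$.

Let $M_1(z)=e^{\lambda z}$ for $z\ge0$ and $M_1(z)=e^{\mu z}$ for $z\le0$. From $z>a$, the dual chain moves to $z+b$ with probability $\beta$ and to $z-a$ otherwise. From $z<-a$, it moves to $z-b$ with probability $\alpha$ and to $z+a$ otherwise. By \eqref{eq:tilt}, $PM_1=\rho M_1$ outside $B:=[-a,a]$. On $B$,
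\[
\frac{PM_1(z)}{M_1(z)}=\rho\gamma+
\begin{cases}
e^{-\lambda z}\bigl(\kappa+\alpha e^{-\mu b(1-z/a)}\bigr),&0\le z\le a,\\[2pt]
e^{-\mu z}\bigl(\kappa+\beta e^{\lambda b(1+z/a)}\bigr),&-a\le z\le0 .
\end{cases}
\]
This ratio is convex on each half of $B$. It equals $\rho$ at $\pm a$, and it equals $\kappa+2\rho\gamma<\rho$ at $0$ by Lemma~\ref{lem:key}. Hence $PM_1\le\rho M_1$ everywhere.

Let $M$ agree with $M_1$ away from $0$, and choose $M(0)<1$ with $\kappa+2\rho\gamma<\rho M(0)$. Every point of $B$ jumps to $0$ with probability at least $\kappa$, and no other point jumps to $0$. So there is $\theta<1$ such that
\[
PM\le\theta\rho M\ \text{ on }B,\qquad PM=\rho M\ \text{ outside }B .
\]

\emph{Step 3: excursions.} Consider the sub-Markov kernel $QF:=P(MF)/(\rho M)$, and put $h:=\mathbf 1_{[0,\infty)}/M$. Then
\[
\pp(\tilde S_N\le0)=\rho^NM(0)\,Q^Nh(0),\qquad h(z)\le Ce^{-\lambda|z|}.
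\]
It remains to prove that $u_n:=\sup_{z\in B}Q^nh(z)\le C(n+1)^{-3/2}$.

From $B$, the $Q$-chain survives one step with probability at most $\theta$, and it then lies in $[-a-b,a+b]$. Outside $B$, its absolute value moves like $R$, by \eqref{eq:tilt}. For $z\in B$, let $r_k(z)$ be the probability that the chain first returns to $B$ at time $k\ge1$. Then $\sum_kr_k(z)\le\theta$. One step before a return the absolute value is at most $2a$, so \eqref{eq:ballot} gives $r_k(z)\le Ck^{-3/2}$. By \eqref{eq:ballot} and the decay of $h$, the paths that have not returned by time $n$ contribute at most $C(n+1)^{-3/2}$ to $Q^nh(z)$. Therefore
\[
Q^nh(z)\le C(n+1)^{-3/2}+\sum_{k=1}^nr_k(z)\,u_{n-k},\qquad z\in B .
\]
Choose $\varepsilon\in(0,1)$ with $\theta':=\theta(1-\varepsilon)^{-3/2}<1$, and let $V_n:=1+\sum_{k<n}u_k$. Splitting the sum at $k=\varepsilon(n+1)$ gives a constant $C'$ such that
\[
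u_n\le\theta\max_{1\le k\le\varepsilon(n+1)}u_{n-k}+C'(n+1)^{-3/2}V_n ,
\]
where an empty maximum is $0$. Since $V_n$ is nondecreasing, induction gives $u_n\le C''(n+1)^{-3/2}V_n$ with $C''=C'/(1-\theta')$. Consequently $V_{n+1}\le(1+C''(n+1)^{-3/2})V_n$. So $V_n$ is bounded, and the bound on $u_n$ follows.
\end{proof}

\subsection{A bound for every format}
\label{sec:lower}

A format that Player~1 usually wins must distinguish her results $\xi$ from their mirror image $-\xi$. This suggests a comparison with a statistical test. For $u,v>0$, let $W_0(u,v):=\min(u,v)$ and
\begin{equation}
\label{eq:W}
W_{n+1}(u,v):=\min\bigl\{W_n(\alpha u,\beta v)+W_n(\ba u,\bb v),\
W_n(\beta u,\alpha v)+W_n(\bb u,\ba v)\bigr\}.
\end{equation}
This is the Bellman recursion for deciding which of two coins has bias $\alpha$ and which has bias $\beta$, when one may choose the coin to toss at each step. We have $W_1\le W_0$, and hence $W_{n+1}\le W_n$ by induction.

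\begin{lemma}
\label{lem:test}
Every $N$-game format satisfies $1-g(f)\ge W_N(1,1)$.
\end{lemma}

\begin{proof}
We show that, for every nondecreasing $F:\Omega^n\to[0,1]$, all policies $\pi,\pi'$ and all $u,v>0$,
\begin{equation}
\label{eq:pair}
u\,\E_\pi[1-F(\xi)]+v\,\E_{\pi'}[F(-\xi)]\ge W_n(u,v).
\end{equation}
The lemma is the case $F=(1+f)/2$, $u=v=1$, with $\pi=\pi'$ optimal.

The case $n=0$ is clear. For $n\ge1$ and $x\in\Omega$, let
\[
y(x):=\min_\pi\E_\pi[1-F(x,\xi)],\qquad y'(x):=\min_\pi\E_\pi[F(x,-\xi)],
\]
where $\xi$ now has length $n-1$. Then $y$ is nonincreasing and $y'$ is nondecreasing. Write $\eta(y)$ for the mean of $y$ under a law $\eta$ on $\Omega$. By induction,
\begin{equation}
\label{eq:mix}
u\,\eta(y)+v\,\eta(y')\ge W_{n-1}(u,v)\qquad\text{for all $\eta$ and all $u,v>0$}.
\end{equation}

The left side of \eqref{eq:pair} is at least $u\,\E_\pi y(\xi_1)+v\,\E_{\pi'}y'(-\xi_1)$, and both integrands are nonincreasing in $\xi_1$. By weakness, $\nu_\alpha$ dominates $\mathbf p$ and $\nu_\beta$ dominates $\mathbf q$. These two laws are symmetric. The left side is thus at least $u\,\nu_s(y)+v\,\nu_{s'}(y')$ for some $s,s'\in\{\alpha,\beta\}$.
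\begin{itemize}
\item If $s=s'$, use \eqref{eq:mix} and $W_{n-1}\ge W_n$.
\item If $(s,s')=(\alpha,\beta)$, let $\eta$ be $\nu_\beta$ conditioned on $\{-1,0\}$. Since $\ba\beta/\bb\le\alpha$,
\[
\nu_\alpha(y)\ge\alpha y(1)+\ba\,\eta(y),\qquad
\nu_\beta(y')=\beta y'(1)+\bb\,\eta(y').
\]
Applying \eqref{eq:mix} to the point mass at $1$ and to $\eta$ gives the first sum in \eqref{eq:W} as a lower bound.
\item If $(s,s')=(\beta,\alpha)$, let $\eta$ be $\nu_\beta$ conditioned on $\{0,1\}$. Then
\[
\nu_\beta(y)=\beta y(-1)+\bb\,\eta(y),\qquad
\nu_\alpha(y')\ge\alpha y'(-1)+\ba\,\eta(y'),
\]
and \eqref{eq:mix} gives the second sum in \eqref{eq:W}.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}
\label{prop:lower}
For all $N\ge1$, $\ 1-G_N\ge cN^{-3/2}\rho^N$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to a subsolution.} By homogeneity and symmetry, $W_n(u,v)=\sqrt{uv}\,w_n(L)$, where $L=\log(u/v)$, $w_n$ is even, and $w_0(L)=e^{-|L|/2}$. Let $\delta:=\lambda-1/2$, which lies in $(0,1/2)$ by Lemma~\ref{lem:key}. Let $\Delta$ equal $a$ with probability $1-\gamma$ and $-b$ with probability $\gamma$. By \eqref{eq:tilt}, $\sqrt{\alpha\beta}=\rho\gamma e^{-\delta b}$ and $\sqrt{\ba\bb}=\rho(1-\gamma)e^{\delta a}$. So \eqref{eq:W} reads
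\[
w_{n+1}(L)=\rho\,\min_\pm\E\bigl[e^{\delta\Delta}w_n(\pm L+\Delta)\bigr].
\]
We will construct $t_0$ and even functions $\Psi_t$ with $\Psi_{t_0}(L)\ge|L|-C$, $\Psi_t(0)\le\frac32\log t$, and
\begin{equation}
\label{eq:sub}
e^{-\Psi_{t+1}(L)}\le\E\,e^{\delta\Delta-\Psi_t(L+\Delta)}\qquad(L\in\R,\ t\ge t_0).
\end{equation}
Induction then gives $w_n\ge c\rho^ne^{-\Psi_{t_0+n}}$. Taking $L=0$ and using Lemma~\ref{lem:test} proves the proposition.

\emph{Step 2: construction.} The variable $\Delta$ is centered, with variance $\sigma^2=ab$. Its cumulant generating function $\Lambda(y):=\log\E e^{y\Delta}$ satisfies $|\Lambda'''|\le K\Lambda''$. Hence
\[
\sigma^2e^{-K|y|}\le\Lambda''(y)\le\sigma^2e^{K|y|}.
\]
Let $\Lambda_0$ be the even function with $\Lambda_0(0)=\Lambda_0'(0)=0$ and $\Lambda_0''(y)=\sigma^2e^{-2K|y|}$. For some $c_0>0$,
\begin{equation}
\label{eq:slack}
\Lambda(-j)-\Lambda_0(j)\ge c_0|j|^3\qquad(|j|\le1).
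\end{equation}
Define $\Gamma_t(L):=\max_{|j|\le1}\{jL-t\Lambda_0(j)\}$, and let $j=j(t,L)$ be the maximizer. It has the sign of $L$, is Lipschitz in $L$, and equals $\Gamma_t'(L)$. Moreover,
\begin{equation}
\label{eq:Gamma}
t\Lambda_0'(|j|)\le|L|,\qquad
0\le\Gamma_t''\le\frac{e^{2K|j|}}{\sigma^2t}\ \text{ a.e.},\qquad
\Gamma_{t+1}(L)\ge\Gamma_t(L)-\Lambda_0(j).
\end{equation}

Let $A\ge1$ be a parameter, and put $\chi(r):=1/r-A\log r$. This function is positive and decreasing on $(0,1)$. Define $r=r(L)\in(0,2\delta)$ by
\[
L=\chi(r)-\chi(2\delta-r).
\]
Then $r(-L)=2\delta-r(L)$ and
\begin{equation}
\label{eq:r}
0<-r'\le\frac{r^2}{1+Ar},\qquad rL\le r\chi(r)\le1+A\sqrt r .
\end{equation}
Finally, set
\[
\Psi_t(L):=\int_0^L(\delta-r(y))\,dy+\Gamma_t(L)+\zeta(t),\qquad
\zeta(t):=\tfrac32\log t-t^{-1/10}.
\]
The integral is even and nonnegative, $\Gamma_t(0)=0$, and $\Gamma_t(L)\ge|L|-t\Lambda_0(1)$. So only \eqref{eq:sub} remains to be checked. In the rest of the proof, $C$ does not depend on $A$, while $C_A$ may.

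\emph{Step 3: a sufficient inequality.} Fix $L$ and $t\ge1$, with the corresponding $r$ and $j$. On $[L-b,L+b]$, the function $r(\cdot)$ is at most $r(1+Cr)$, because $|(\log r(\cdot))'|\le r(\cdot)\le1$. On the same interval, $j(t,\cdot)$ differs from $j$ by at most $C/t$. Thus, almost everywhere on that interval,
\[
\Psi_t''\le\omega:=\frac{r^2(1+Cr)}{1+Ar}+\frac{1+C|j|+C/t}{\sigma^2t}.
\]
We have $\Psi_t'(L)=\delta-r+j$ and $\Delta^2=\sigma^2-(b-a)\Delta$. Taylor's formula gives
\[
\log\E\,e^{\delta\Delta-\Psi_t(L+\Delta)}\ge-\Psi_t(L)+\Lambda\Bigl(r-j+\frac{b-a}{2}\,\omega\Bigr)-\frac{\sigma^2}{2}\,\omega .
\]
Now use the convexity of $\Lambda$, the bound $|\Lambda'(r-j)|\le C(r+|j|)$, and \eqref{eq:Gamma}. We find that \eqref{eq:sub} holds whenever
\[
D:=\Lambda(r-j)-\Lambda_0(j)-\Bigl(\frac{\sigma^2}{2}+C(r+|j|)\Bigr)\omega+\zeta(t+1)-\zeta(t)\ \ge\ 0 .
\]
For large $t$, we have $\zeta(t+1)-\zeta(t)\ge\frac3{2t}+\frac1{20}t^{-11/10}$. We distinguish two cases, using a threshold $r_0\in(0,\delta)$ chosen below.

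\emph{Step 4: the case $r\le r_0$.} Here $L>0$ and $j>0$. The bounds on $\Lambda''$ and \eqref{eq:Gamma} give
\begin{align*}
\Lambda(r-j)&\ge\Lambda(-j)+r\Lambda'(-j)+\tfrac12\sigma^2r^2-Cr^2(r+j),\\
-\Lambda'(-j)&\le\Lambda_0'(j)+Cj^2\le L/t+Cj^2 .
\end{align*}
Insert these bounds, \eqref{eq:slack} and \eqref{eq:r} into $D$. The terms $-1/t$, $-1/(2t)$ and $3/(2t)$ cancel, leaving
\[
D\ge c_0j^3+\frac{\sigma^2Ar^3}{2(1+Ar)}+\frac{t^{-11/10}}{20}
-C(r^3+r^2j+rj^2)-\frac{(A+C)\sqrt r+Cj}{t}-\frac{C}{t^2}.
\]
By Young's inequality, with larger constants on the right,
\[
C(r^2j+rj^2)\le\frac{c_0}2j^3+Cr^3,\qquad
\frac{Cj}{t}\le\frac{c_0}2j^3+Ct^{-3/2},\qquad
\frac{(A+C)\sqrt r}{t}\le r^3+C_At^{-6/5}.
\]
Hence there is $C_1$, independent of $A$ and $r_0$, such that
\[
D\ge\Bigl(\frac{\sigma^2A}{2(1+Ar_0)}-C_1\Bigr)r^3+\frac{t^{-11/10}}{20}-C_At^{-6/5}.
\]
Fix $r_0<\min\{\delta,\sigma^2/(4C_1)\}$. For every $A\ge1/r_0$ the bracket is nonnegative. So $D\ge0$ for all large $t$, uniformly over the $L$ in this case.

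\emph{Step 5: the case $r>r_0$.} If $j\le0$, the superadditivity of $\Lambda$ on $[0,\infty)$ and \eqref{eq:slack} give $\Lambda(r-j)-\Lambda_0(j)\ge\Lambda(r_0)$. If $j>0$, then $0<L\le\chi(r_0)$, so $j\le C_A/t$ by \eqref{eq:Gamma}. In that case $\Lambda(r-j)-\Lambda_0(j)\ge\Lambda(r_0)-C_A/t$. Since $\omega\le C/A+C/t$, in both cases
\[
D\ge\Lambda(r_0)-C/A-C_A/t .
\]
As $\Lambda(r_0)>0$, we can choose first $A\ge1/r_0$ and then $t_0$ so that $D\ge0$ for all $L$ and all $t\ge t_0$. This proves \eqref{eq:sub}.
\end{proof}

\subsection{Asymptotics}

We can now describe $G_N$ for every weak player.

\begin{theorem}
\label{th:main}
Let Player~1 be weak, with $\alpha=p_w$ and $\beta=q_\ell$, and let $N\ge1$.
\begin{itemize}
\item[(i)] If $\alpha\le\beta$, then $G_N=0$.
\item[(ii)] If $0=\beta<\alpha$, then $(1-\alpha)^N\le1-G_N\le2(1-\alpha)^N$.
\item[(iii)] If $0<\beta<\alpha$, there are $c,C>0$, depending only on $(\alpha,\beta)$, such that
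\[
cN^{-3/2}\rho^N\le1-G_N\le1-g(f_N^{\rm cr})\le CN^{-3/2}\rho^N,
\]
where $\rho=\min_{0\le t\le1}\{\alpha^t\beta^{1-t}+(1-\alpha)^t(1-\beta)^{1-t}\}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(i).} Apply Theorem~\ref{th:reign}(i), and note that $f\equiv0$ is a format.

\emph{(ii).} Here (D) draws with probability one. Under any policy, Player~1 wins no game with probability at least $\ba^N$. On that event, $f(\xi)\le f(0,\dots,0)=0$ for every format. This gives the lower bound. For the upper bound, take the format $H_N$. If she attacks until her first win and then defends, she wins the match with probability $1-\ba^N$.

\emph{(iii).} Combine Propositions~\ref{prop:upper} and~\ref{prop:lower}.
\end{proof}

In case (iii), Lemma~\ref{lem:key} gives $\rho<\phi(1/2)=\rho_0$. The credit format thus improves exponentially on the bound of Theorem~\ref{th:reign}, at the price of depending on $(\alpha,\beta)$. Neither the threshold nor the rate involves $p_\ell$ or $q_w$, so they are unaffected by how often the offense loses or how rarely the defense wins.

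\section{Conclusion}

Symmetric and monotone rules do not protect the stronger player from an opponent with two styles. A weak player can be the favorite under some format exactly when her offense wins more often than her defense loses. In that case she can win with probability tending to one, and Theorem~\ref{th:main} gives the best rate up to constants. Among deterministic formats of bounded length, only sudden death protects the stronger player against all weak opponents.

We have not identified the exactly optimal format for a given $N$. It also remains to find the threshold when both players may change their style.

\end{document}
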